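# Non-coercive quasi-variational inequalities that cannot be regularized

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a solvable quasi-variational inequality with a non-coercive monotone operator can be solved from noisy data when its constraints are not weakly Mosco continuous. The answer is negative already for the Neumann Laplacian with the order-preserving affine constraint $u\le\psi+Mu$, where $M$ is a constant nonnegative matrix. On every bounded Lipschitz domain of dimension $d\ge2$, and for explicit $8\times8$ matrices arbitrarily close to the identity, we construct a smooth $\psi$ with two properties. First, there is a compact set of smooth loads, each with a solution unique up to additive constants, on which no regularization method converges, even weakly. Second, the solvable smooth loads form a complete analytic set, hence not a Borel set. With more components and without uniqueness, the same happens for a matrix of spectral radius one. In contrast, a regularization method exists if the spectral radius is less than one, if $d=1$, or if a positive zero-order term is added to the operator.

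**Keywords:** quasi-variational inequalities, regularization, non-coercive, implicit obstacle problems, Mosco convergence, analytic sets.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary, and let $V=H^1(\Omega)$. The Neumann Laplacian $A:V\to V^*$ is given by $\langle Au,v\rangle=\int_\Omega\nabla u\cdot\nabla v\,dx$. It is monotone, but not coercive. On $V^N$, operators and inequalities act componentwise. For $\psi\in V^N$ and a constant $N\times N$ matrix $M$ with nonnegative entries, put
$$\mathcal K(u)=\{v\in V^N:\ v\le\psi+Mu\ \text{ a.e. in }\Omega\}.$$

We study the following quasi-variational inequality (QVI): given a load $f\in(V^*)^N$, find $u\in\mathcal K(u)$ such that
$$\langle Au-f,v-u\rangle\ge0,\qquad\forall v\in\mathcal K(u).\tag{1}$$
Its solution set is denoted by $\mathcal S(f)$. In terms of the reactions $\lambda=f-Au$ and the slacks $w=\psi+Mu-u$, problem (1) reads
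$$\lambda_i\ge0,\qquad w_i\ge0,\qquad\langle\lambda_i,w_i\rangle=0,\qquad i=1,\dots,N.\tag{2}$$

**Special cases:**

**(A)** For $M=0$ we obtain $N$ ordinary obstacle problems with natural boundary conditions.

**(B)** For a cyclic permutation matrix $M$ and $\psi>0$ we obtain an undiscounted switching system, of the kind arising in the impulse control theory of Bensoussan and Lions (1973).

A monotone variational inequality in a Hilbert space needs no coerciveness to be solved stably. If it has a solution, the Browder–Tikhonov method finds one from noisy data (Browder, 1966; Alber and Ryazantseva, 2006). Giannessi and Khan (2000) set out to extend this principle to QVIs, motivated by elliptic operators without lower order terms. From solvability alone, they sought bounded approximations whose weak cluster points are solutions.¹ They require the sets $\mathcal K(v)$ to have a common point and to satisfy
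$$w\text{-}\limsup\mathcal K(v_n)\subseteq\mathcal K(v)\subseteq s\text{-}\liminf\mathcal K(v_n)\qquad\text{whenever }v_n\rightharpoonup v.\tag{3}$$

Conditions of this Mosco type also underlie later work (Lignola and Morgan, 2012; Khan, Tammer and Zălinescu, 2015; Kanzow and Steck, 2019). The second inclusion in (3) is a compactness requirement, which pointwise couplings such as the one in (1) do not meet. The main alternatives use a coercive operator, together with either order preservation (Tartar, 1974; Alphonse, Hintermüller and Rautenberg, 2020) or a smallness condition (Wachsmuth, 2020). This leaves the question of whether some other method could regularize solvable non-coercive problems without (3), at least when the constraints are affine and order-preserving.

We show that there is no such method. Let $d\ge2$, $\eta>0$ and $M=I+\eta P$, where
$$P=\begin{pmatrix}
2&1&4&0&0&0&0&1\\
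1&1&1&0&0&0&0&0\\
1&0&0&0&0&0&0&0\\
1&0&2&0&0&0&0&0\\
0&1&0&0&0&0&0&0\\
0&1&2&0&0&0&0&0\\
1&1&3&0&0&0&0&0\\
0&0&0&0&0&0&0&1
\end{pmatrix}.\tag{4}$$
We construct $\psi\in C^\infty(\bar\Omega)^8$ for which the following statements hold.

1. No regularization method converges on a certain compact set of smooth loads, although each of these loads has a solution that is unique up to constants. Only $f$ is perturbed, the noise is small in $C^\infty$, and only weak convergence is requested (Theorem 4.1).
2. No Borel map returns a solution for every smooth load with this uniqueness property. Thus iterated limits of continuous procedures fail too (Theorem 4.1).
3. The set of solvable smooth loads is complete analytic (Theorem 3.2). Thus solvability cannot be characterized by countably many compatibility conditions, or by boundedness of a sequence of approximations depending on $f$ in a Borel way.

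Apart from uniqueness, these conclusions also hold for a larger matrix with zero diagonal and spectral radius $r(M)=1$. This is the exact threshold, since for $r(M)<1$ the Browder–Tikhonov method converges strongly at every solvable load. The lack of coerciveness and the assumption $d\ge2$ are also necessary (Theorem 4.2).

The link between regularizability and the first Baire class is due to Vinokurov (1971, 1979). Menikhes (1978) found a linear integral equation in a non-reflexive space that cannot be regularized. Andretta and Marcone (2001) obtained complete analytic sets from global solvability of ordinary differential equations with continuous right-hand sides.

Our proof borrows two further ideas. One is that finely distributed small holes survive in weak limits (Cioranescu and Murat, 1982). The other is Hurewicz's theorem that the compact sets containing an irrational point form a complete analytic set (see Kechris, 1995). The new step is a rigidity argument. It makes one constant-coefficient system select exactly a prescribed family of potentials, indexed by the irrational points of a Cantor set.

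Section 2 collects definitions and known facts. Section 3 constructs the system and determines all of its solutions for a family of loads. Section 4 treats regularization.

¹ Their results are not used here. Boundedness of arbitrarily chosen regularized solutions needs a further hypothesis. On $\mathbb R$, with zero operator, $f=1$ and $\mathcal K(v)=(-\infty,2v^+]$, the only solution is $0$, whereas $1/\epsilon$ solves the problem regularized by $\epsilon y$.

## 2. Preliminaries

Let $\mathcal E=C^\infty(\bar\Omega)^N$, a separable Fréchet space. We fix a compatible metric $\operatorname{dist}$ that dominates the distance in $(V^*)^N$. A load $f$ is *solvable* if $\mathcal S(f)\ne\emptyset$. It is *uniquely solvable up to constants* if, in addition, any two solutions differ by a constant vector.

**DEFINITION 2.1** *Let $\mathcal D\subset\mathcal E$ consist of solvable loads. A regularization method on $\mathcal D$ is a sequence of numbers $\delta_n>0$ and maps $R_n:\mathcal D\to V^N$ with the following property. Whenever $f,f_n\in\mathcal D$ and $\operatorname{dist}(f_n,f)\le\delta_n$ for all $n$, the sequence $R_nf_n$ is bounded and all its weak cluster points belong to $\mathcal S(f)$.*

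This is a very weak requirement. The maps $R_n$ need not be measurable, the method chooses its own noise levels, and the noisy loads are themselves smooth and solvable.

**LEMMA 2.1** *Let $\lambda\in V^*$ be nonnegative. There is a finite positive measure on $\bar\Omega$, again denoted by $\lambda$, such that $\langle\lambda,v\rangle=\int v\,d\lambda$ for every $v\in V$ that is Lipschitz near $\operatorname{supp}\lambda$. In particular, $\langle\lambda,1\rangle=0$ implies $\lambda=0$. If such a $v$ is nonnegative and $\langle\lambda,v\rangle=0$, then $v=0$ on $\operatorname{supp}\lambda$.*

*Proof.* For Lipschitz $v$ we have $|\langle\lambda,v\rangle|\le\langle\lambda,1\rangle\|v\|_\infty$, so the Riesz theorem provides the measure. If $\zeta$ is smooth and equals one on its support, then $\langle\lambda,\zeta v\rangle=\langle\lambda,v\rangle$ for Lipschitz $v$, and by density for all $v\in V$. The assertions follow. ∎

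A subset of a Polish space is *analytic* if it is the projection of a closed subset of the product with another Polish space. It is *complete analytic* if, moreover, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not Borel. Here $\mathbb N=\{0,1,\dots\}$.

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. With the topology of pointwise convergence of indicator functions, the trees form a compact metrizable space $\mathrm{Tr}$. A *branch* of $T$ is an $x\in\mathbb N^{\mathbb N}$ whose initial segments all lie in $T$. The set of branches is denoted by $[T]$.

We use the following classical facts; see Kechris (1995), 27.1, 13.7, 22.4 and 24.14.

**THEOREM 2.1**

*(i) The set $\{T\in\mathrm{Tr}:[T]\neq\emptyset\}$ is complete analytic.*

*(ii) Every Borel subset of $2^{\mathbb N}$ is an injective continuous image of a closed subset of $\mathbb N^{\mathbb N}$.*

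*(iii) No class $\boldsymbol\Sigma^0_\xi$, with $\xi$ a countable ordinal, contains all Borel subsets of $2^{\mathbb N}$.*

*(iv) A pointwise limit of a sequence of continuous real functions on $2^{\mathbb N}$ has a point of continuity.*

## 3. Auxiliary results and existence theorems

In this section $d\ge2$. We write $B_r$ and $S_r$ for the open ball and the sphere of radius $r$ about the origin, and $\sigma_r$ for the uniform probability measure on $S_r$. Put $S=S_1$ and $\sigma=\sigma_1$. After a translation and a dilation, which preserve the form of (1), we may assume that $\bar B_{10}\subset\Omega$. Radial functions are identified with their profiles.

Let $E(|x|)$ be the standard fundamental solution of $-\Delta$. Fix a smooth radial function $b$ that is nondecreasing in the radius, equals $-E/2$ on $[1,4]$, and is constant on $[0,1/2]$ and on $[5,\infty)$. Put
$$a(x)=b(x/2),\qquad m=2^{d-2},\qquad c=\tfrac14\min_{[1,4]}b'>0,$$
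$$f_1=-\operatorname{sign}(|x|-\tfrac52)\,\Delta b,\qquad f_2=-\operatorname{sign}(|x|-5)\,\Delta a.$$
Then $f_1,f_2\in C_c^\infty(\Omega)$. For $t\in[2,3]$ we have $\{b=b(t)\}=S_t$ and $\{a=b(t)\}=S_{2t}$. Computing the jumps of the radial derivatives gives
$$f_1-A|b-b(t)|=\sigma_t,\qquad f_2-A|a-b(t)|=m\sigma_{2t}.\tag{5}$$
In particular, $\int f_1=1$ and $\int f_2=m$.

For $\xi\in\Omega$, let $H(\cdot,\xi)\in V$ be the harmonic function with normal derivative $-\partial_\nu E(|\cdot-\xi|)-1/|\partial\Omega|$ and with $H(0,\xi)=0$. The boundary datum depends smoothly on $\xi$ in $L^2(\partial\Omega)$, so interior estimates give $H\in C^\infty(\Omega\times\Omega)$. Put $G(x,\xi)=E(|x-\xi|)+H(x,\xi)$.

Let $\mathcal M$ be the set of probability measures on $S$ with bounded density. For $t\in[2,3]$ and $\mu,\mu'\in\mathcal M$, define
$$h_{t,\mu}(x)=c+m\int_SG(x,2t\omega)\,d(\sigma-\mu)(\omega),\qquad e_t(\mu,\mu')=\int_Sh_{t,\mu}(2t\omega)\,d\mu'(\omega).$$
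The function $h_{t,\mu}$ belongs to $V$, is continuous in $\Omega$, and satisfies
$$Ah_{t,\mu}=m(\sigma_{2t}-\mu^{2t}),\tag{6}$$
where $\mu^{2t}$ is the image of $\mu$ under $\omega\mapsto2t\omega$. It is harmonic in $B_{2t}$ and equals $c$ at the origin, so its mean over $S_{2t}$ is $c$. Consequently
$$\int_\Omega\nabla h_{t,\mu}\cdot\nabla h_{t,\mu'}\,dx=m\big(c-e_t(\mu,\mu')\big).\tag{7}$$
For fixed $\mu$, the scaling of $E$ shows that $h_{t,\mu}(2t\omega)$ is jointly continuous in $(t,\omega)$.

We call $(t,\mu)$ *admissible* if $h_{t,\mu}>0$ on $S_{2t}$. In that case $e_t(\mu,\mu)>0$. Moreover, testing (6) with the negative part of $h_{t,\mu}$ gives $h_{t,\mu}\ge0$ in $\Omega$.

**PROPOSITION 3.1** *There is $\gamma=\gamma(d)\in(0,1)$ with the following property. If $(t,\mu)$ is admissible, then $\mu$ is the weak limit of a sequence $\mu_n\in\mathcal M$ such that $(t,\mu_n)$ is admissible and $e_t(\mu_n,\mu_n)<\gamma\,e_t(\mu,\mu)$.*

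*Proof.* Let $k(r)=mE(2tr)$ if $d\ge3$, and $k(r)=m(E(2tr)-E(4t))$ if $d=2$. Thus $k$ is a positive multiple of $r^{2-d}$ or of $\log(2/r)$, and it is nonnegative and decreasing on $(0,2]$. Write
$$U\nu(\omega)=\int_Sk(|\omega-\omega'|)\,d\nu(\omega'),\qquad p(\omega)=h_{t,\mu}(2t\omega).$$
The function $p$ is continuous and positive. Since $H$ is continuous, as $\mu'\in\mathcal M$ tends weakly to $\mu$ we have
$$h_{t,\mu'}(2t\omega)=p(\omega)+U\mu(\omega)-U\mu'(\omega)+o(1)\quad\text{uniformly on }S.\tag{8}$$

Let $\nu$ be the uniform probability measure on a cap of Euclidean radius $\rho\le1/2$. There is $C_0=C_0(d)\ge1$ such that
$$U\nu\ge k(2\rho)\ \text{ on the cap},\qquad U\nu\le C_0k(2\rho)\ \text{ on }S.\tag{9}$$
The first bound holds because $k$ decreases. The second follows by evaluating the integral in
$$U\nu(\omega)\le k(2\rho)+C\rho^{1-d}\int_{|\omega-\omega'|<2\rho}\big(k(|\omega-\omega'|)-k(2\rho)\big)\,d\sigma(\omega').$$

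Take a maximal $\delta$-separated set $\{\omega_j\}\subset S$, and a Borel partition $\{Q_j\}$ of $S$ by nearest points. Then $Q_j$ contains the open cap of radius $\delta/2$ about $\omega_j$ and lies in the closed cap of radius $\delta$.

Put $q_j=\mu(Q_j)$. Since $q_j=O(\delta^{d-1})$, we have $\max_jq_jk(\delta/2)\to0$. Also $k(0+)=\infty$. Hence, for small $\delta$ and every $j$ with $q_j>0$, there is $\rho_j\in(0,\delta/4)$ with
$$C_0\,q_j\,k(2\rho_j)=p(\omega_j)/2.\tag{10}$$
Let $\nu_j$ be the uniform probability measure on the cap of radius $\rho_j$ about $\omega_j$. Put $\mu_\delta=\sum_jq_j\nu_j$, omitting terms with $q_j=0$. Then $\mu_\delta\in\mathcal M$, and $\mu_\delta\to\mu$ weakly as $\delta\to0$.

We claim that, uniformly in $j$ and $\omega\in Q_j$,
$$\sum_{i\ne j}q_iU\nu_i(\omega)=U\mu(\omega)+o(1).\tag{11}$$
Split $k=\min(k,L)+(k-L)^+$. For the first kernel, (11) follows from uniform continuity and $\max_j q_j\to0$.

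For the second kernel, let $i\ne j$, $\omega'\in\operatorname{supp}\nu_i$ and $\omega''\in Q_i$. Then $|\omega-\omega'|\ge\delta/4$ and $|\omega'-\omega''|\le2\delta$, so $|\omega-\omega''|\le9|\omega-\omega'|$. The contribution of this kernel to either side of (11) is therefore at most
$$\int_S\big(k(|\omega-\omega''|/9)-L\big)^+\,d\mu(\omega'').$$
This bound is independent of $\delta$. It tends to zero uniformly in $\omega$ as $L\to\infty$, because $\mu$ has bounded density. This proves (11).

By (8) and (11),
$$h_{t,\mu_\delta}(2t\omega)=p(\omega)-q_jU\nu_j(\omega)+o(1),\qquad\omega\in Q_j.$$
By (9) and (10), this is at least $p(\omega)/2-o(1)$, so $(t,\mu_\delta)$ is admissible for small $\delta$. On $\operatorname{supp}\mu_\delta$ it is at most $(1-\frac1{2C_0})p(\omega)+o(1)$. Integration gives
$$\limsup_{\delta\to0}e_t(\mu_\delta,\mu_\delta)\le\Big(1-\frac1{2C_0}\Big)e_t(\mu,\mu).$$
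We may take $\gamma=1-\frac1{4C_0}$. ∎

We next build a Cantor family of such potentials. One smooth function will record the values of each member on its own sphere $S_t$.

**PROPOSITION 3.2** *There are a homeomorphism $\alpha\mapsto t(\alpha)$ of $2^{\mathbb N}$ onto a set $\mathcal C\subset[2,3]$, a function $g\in C^\infty(\bar\Omega)$, and functions $h_t\in V$, $t\in\mathcal C$, such that:*

*(H1) $h_t\ge0$, and $\Lambda_t:=m\sigma_{2t}-Ah_t$ is nonnegative and supported on $S_{2t}$;*

*(H2) $h_t=g$ on $S_t$, and $g\le h_t+|b-b(t)|$ in $\Omega$;*

*(H3) $\langle\Lambda_t,h_t\rangle=0$ if and only if $t\in\mathcal C_\infty:=\{t(\alpha):\alpha\text{ has infinitely many ones}\}$.*

*Proof.* For a finite binary word $s$, let $\#s$ be its number of ones. We construct nondegenerate compact intervals $I_s$, measures $\mu_s\in\mathcal M$ and functions $g_n\in C^\infty(\bar\Omega)$. For all words $s$ of length $n$ they will satisfy the following conditions.

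(a) $I_{s0}$ and $I_{s1}$ are disjoint subintervals of $I_s$ of at most half its length, and $\mu_{s0}=\mu_s$.

(b) For $t\in I_s$, the pair $(t,\mu_s)$ is admissible, and $e_t(\mu_{s'},\mu_s)<2c\gamma^{\#s'}$ for every initial segment $s'$ of $s$, including $s$ itself.

(c) $g_n(x)=h_{|x|,\mu_s}(x)$ whenever $|x|\in I_s$.

(d) The norms $\|g_{n+1}-g_n\|_{C^{n+1}(\bar\Omega)}$ and $\|h_{t,\mu_{s1}}-h_{t,\mu_s}\|_{C^1(\bar B_{7/2})}$, $t\in[2,3]$, are at most $2^{-n-1}c$.

Start with $I_\emptyset=[2,3]$, $\mu_\emptyset=\sigma$ and $g_0=c$, noting that $h_{t,\sigma}=c$.

Suppose that level $n$ has been constructed. For each $s$ of length $n$, choose $I_{s0}$ as in (a), a point $t_s\in\operatorname{int}I_s\setminus I_{s0}$, and a function $\zeta_s\in C_c^\infty(\operatorname{int}I_s\setminus I_{s0})$ equal to one near $t_s$.

Apply Proposition 3.1 to $(t_s,\mu_s)$. As $\mu'$ runs through the resulting sequence, $h_{t,\mu'}(x)\to h_{t,\mu_s}(x)$ with all derivatives in $(t,x)\in[2,3]\times\bar B_{7/2}$, because $G(x,2t\omega)$ is smooth there. Also $e_{t_s}(\mu_{s'},\mu')\to e_{t_s}(\mu_{s'},\mu_s)$ for every initial segment $s'$ of $s$. Take each $\mu_{s1}$ sufficiently far along its sequence, and put
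$$g_{n+1}(x)=g_n(x)+\sum_s\zeta_s(|x|)\big(h_{|x|,\mu_{s1}}(x)-h_{|x|,\mu_s}(x)\big).$$
Then (d) holds, and (b) holds for the word $s1$ at $t=t_s$. By continuity, (b) holds on a small interval $I_{s1}$ about $t_s$ on which $\zeta_s=1$. The word $s0$ inherits (b) from $s$, and (c) holds for both new words. This completes the induction.

By (d), $g_n$ converges in $C^\infty(\bar\Omega)$ to a function $g$ with $\|g-c\|_{C^1}\le c$. Let $\alpha|n$ denote the first $n$ digits of $\alpha$, and let $t=t(\alpha)$ be the point of $\bigcap_nI_{\alpha|n}$. By (a), this defines a homeomorphism onto its image.

Write $h^n=h_{t,\mu_{\alpha|n}}$ and $e_{nk}=e_t(\mu_{\alpha|n},\mu_{\alpha|k})$. For $k\ge n$, (7) and (b) give
$$\|\nabla(h^k-h^n)\|_{L^2}^2=m(2e_{nk}-e_{nn}-e_{kk})\le4mc\,\gamma^{\#(\alpha|n)}.$$
All $h^n$ have mean $c$ over $B_1$. If $\alpha$ has infinitely many ones, it follows that $h^n$ converges in $V$, and (b) gives $e_{nn}\to0$. Otherwise $h^n$ is eventually independent of $n$, and so is the positive number $e_{nn}$.

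In either case, let $h_t$ be the limit. Property (H1) follows from admissibility and (6). Property (H3) follows from $\langle\Lambda_t,h_t\rangle=\lim me_{nn}$.

By (c) and (d), $h_t=g$ on $S_t$ and $\|h_t-c\|_{C^1(\bar B_{7/2})}\le c$. Put $\tau=\big||x|-t\big|$. The choice of $c$ gives $|b(x)-b(t)|\ge4c\min(\tau,1/2)$. If $\tau\le1/2$, then $|g(x)-h_t(x)|\le2c\tau$. If $\tau>1/2$, then $g(x)-h_t(x)\le g(x)\le2c$. This proves (H2). ∎

We now define the system. Let $\chi\ge0$ be a smooth function on $\mathbb R^d$ with zero set $\{x:|x|\in\mathcal C\}$. Set
$$M=I+\eta P,\qquad\psi=\eta\,(a-g+\chi,\,-b,\,-b,\,b,\,-a,\,a,\,a-g,\,0).\tag{12}$$
The factor $\eta$ only multiplies the slacks, so it does not affect (2), and we take $\eta=1$. With $y=u_1+u_3$ and $z=u_2+u_3$, the slacks are
$$\begin{aligned}
w_1&=y+w_7+w_8+\chi,&\qquad w_2&=z+w_3,\\
w_3&=y-(b+u_3),&w_4&=y+(b+u_3),\\
w_5&=z-(a+u_3),&w_6&=z+(a+u_3),\\
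w_7&=w_6+y-g,&w_8&=u_8.
\end{aligned}\tag{13}$$
For radial $\theta\in C_c^\infty(B_4)$, consider the load
$$f^\theta=(f_1,f_2,0,0,0,0,0,-\Delta\theta).$$

**THEOREM 3.1** *For the system (12), the solutions with load $f^\theta$ are exactly the vectors*
$$\begin{aligned}
&u_1=|b-b(t)|+b(t),\qquad u_2=|a-b(t)|+h_t+b(t),\qquad u_3=-b(t),\\
&u_4,\dots,u_7\ \text{arbitrary constants},\qquad u_8=\theta-\min\theta,
\end{aligned}\tag{14}$$
*where $t\in\mathcal C_\infty$ and $\theta(t)=\min\theta$.*

*Proof.* Let $u$ be a solution.

*Step 1: location of the reactions.* Since $\langle\lambda_i,1\rangle=\int f_i^\theta$, Lemma 2.1 gives $\lambda_3=\dots=\lambda_8=0$, while $\lambda_1,\lambda_2\ne0$. Hence $u_3,\dots,u_7$ and $u_8-\theta$ are constants. Write $u_3=-\beta$. The inequalities $w_3,\dots,w_6\ge0$ say that
$$y\ge|b-\beta|,\qquad z\ge|a-\beta|.$$
Thus every summand of $w_1$ in (13) is nonnegative, and is therefore annihilated by $\lambda_1$. The same holds for $w_2$ and $\lambda_2$.

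In particular, the nonempty support of $\lambda_1$ lies in $\{b=\beta\}\cap\{\chi=0\}$, and the support of $\lambda_2$ lies in $\{a=\beta\}$. Therefore $\beta=b(t)$ for some $t\in\mathcal C$, and
$$\operatorname{supp}\lambda_1\subset S_t,\qquad\operatorname{supp}\lambda_2\subset S_{2t}.$$

*Step 2: determination of $y$.* The function $W=y-|b-\beta|$ is nonnegative. By (5), $AW=\sigma_t-\lambda_1$, so $W$ is harmonic in $\Omega\setminus S_t$.

Outside $\bar B_t$ we have $W=w_3$. Now $w_3$ is annihilated by a nonzero nonnegative functional supported on $S_{2t}$, namely $\lambda_2$. By Lemma 2.1, $W$ vanishes at a point of $S_{2t}$. The strong minimum principle gives $W=0$ on the connected set $\Omega\setminus\bar B_t$.

Thus $W$ has zero trace on $S_t$, and it vanishes in $B_t$ as well. We conclude that $y=|b-\beta|$ and $\lambda_1=\sigma_t$.

*Step 3: determination of $z$.* We now know that $\sigma_t$ annihilates $w_7$ and $w_8$. Since $w_8=u_8\ge0$ differs from $\theta$ by a constant, $\theta(t)=\min\theta$ and $u_8=\theta-\min\theta$.

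Put $h=z-|a-\beta|$. By (5), $Ah=m\sigma_{2t}-\lambda_2$, so $h$ is harmonic in $B_{2t}$. Furthermore,
$$w_7=h+2(a-\beta)^++|b-\beta|-g.\tag{15}$$
Lemma 2.1 gives $w_7=0$ on $S_t$. By (H2), this means $h=g=h_t$ on $S_t$. Hence $h=h_t$ in $B_t$, and by analyticity in $B_{2t}$.

The difference $D=h-h_t$ therefore has zero trace on $S_{2t}$, so it is a limit in $V$ of functions vanishing near $S_{2t}$. Since $AD=\Lambda_t-\lambda_2$ is supported on that sphere, $\langle AD,D\rangle=0$. Thus $D$ is constant, and so $D=0$. We conclude that $z=|a-\beta|+h_t$ and $\lambda_2=\Lambda_t$.

*Step 4: exclusion of $\mathcal C\setminus\mathcal C_\infty$.* Since $\Lambda_t$ annihilates $z$, we have $\langle\Lambda_t,h_t\rangle=0$. By (H3), $t\in\mathcal C_\infty$. This proves that $u$ has the form (14).

Conversely, let $u$ be given by (14). By (5), its reactions are $(\sigma_t,\Lambda_t,0,\dots,0)\ge0$. The slacks $w_3,\dots,w_6$ are nonnegative because $h_t\ge0$, and clearly $w_8\ge0$. Formula (15) and (H2) give $w_7\ge0$. Hence $w_1,w_2\ge0$ as well.

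All four summands of $w_1$ vanish on $S_t$, so $\langle\sigma_t,w_1\rangle=0$. Finally,
$$w_2=h_t+|a-b(t)|+2(b(t)-b)^+.$$
The last two terms vanish on $S_{2t}$, so $\langle\Lambda_t,w_2\rangle=\langle\Lambda_t,h_t\rangle=0$. Thus (2) holds. ∎

For a finite or infinite sequence $x=(x_0,x_1,\dots)$ of natural numbers, let $\hat x$ be the binary sequence $0^{x_0}1\,0^{x_1}1\cdots$. This identifies $\mathbb N^{\mathbb N}$ with the binary sequences having infinitely many ones.

**DEFINITION 3.1** *A pair $(M,\psi)$ is universal if there are a continuous map $T\mapsto f_T$ from $\mathrm{Tr}$ to $\mathcal E$, a bounded linear functional $\ell$ on $V^N$, and a continuous injection $\iota:2^{\mathbb N}\to\mathbb R$ such that*
$$\ell(\mathcal S(f_T))=\{\iota(\hat x):x\in[T]\},\qquad\forall T\in\mathrm{Tr}.\tag{16}$$

**THEOREM 3.2** *Let $\Omega$ be a bounded Lipschitz domain of dimension $d\ge2$.*

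*(i) For every $\eta>0$, the pair (12) is universal. Moreover, its load $f_T$ is uniquely solvable up to constants whenever $T$ has exactly one branch.*

*(ii) There is a universal pair with $N=76$ and smooth $\psi$, whose matrix is nonnegative, has zero diagonal and has spectral radius one.*

*(iii) For every universal pair, the solvable loads form a complete analytic subset of $\mathcal E$.*

*Proof.* (i) Choose a profile $\theta_*\in C_c^\infty((1,4))$ with $\theta_*\ge-1$ and with $\theta_*=-1$ on $[3/2,3]$. For each nonempty finite sequence $p$, the sets $\mathcal C\cap I_{\hat p}$ and $\mathcal C\setminus I_{\hat p}$ are disjoint and compact. Choose a nonnegative $\theta_p\in C_c^\infty((7/4,4))$ that is positive on the first set and zero on the second. Scale these countably many functions so that $\sum_p\|\theta_p\|_{C^k}<\infty$ for every $k$. Then
$$\theta_T=\theta_*+\sum_{p\notin T}\theta_p,\qquad f_T=f^{\theta_T}$$
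depend continuously on $T$.

We have $\min\theta_T=\theta_T(3/2)=-1$. Moreover, $\theta_T(t(\hat x))=-1$ exactly when $x\in[T]$. By Theorem 3.1, $\mathcal S(f_T)$ consists of the vectors (14) with $t=t(\hat x)$, $x\in[T]$. This gives the uniqueness assertion.

Let $\varphi_1$ and $\varphi_2$ be smooth probability densities supported in $B_1$ and in $B_{10}\setminus\bar B_4$, respectively. Put
$$\ell(u)=\int_\Omega(\varphi_1-\varphi_2)\,u_1\,dx.\tag{17}$$
On the vector (14), its value is $2b(t)-\int(\varphi_1+\varphi_2)b\,dx$. This is continuous and strictly increasing in $t$. Taking its value at $t=t(\alpha)$ as $\iota(\alpha)$ gives (16).

(ii) We first construct a system with 38 unknowns. These are $u_3$, $u_8$, five pairs $(u_1^k,u_2^k)$ with $0\le k\le4$, and 26 auxiliary unknowns. Let $w_i^k$ be the expression (13) formed with the $k$-th pair. Assign slacks as follows:

- $u_3$, $u_8$, $u_1^0$ and $u_2^0$ have slack identically zero;
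- $u_i^k$ has slack $w_i^{k-1}$, for $i=1,2$ and $1\le k\le4$;
- the auxiliary unknowns have the slacks $w_8$ and $w_3^k,\dots,w_7^k$, for $0\le k\le4$.

Each pair has load $(f_1,f_2)$, the unknown $u_8$ has load $-\Delta\theta_T$, and all other loads are zero. In the listed order, each slack involves only earlier unknowns, with nonnegative coefficients. Thus $M$ is nonnegative and triangular with unit diagonal, and $r(M)=1$.

Consider a solution, and follow the proof of Theorem 3.1.

- Step 1 gives $u_3=-b(t)$ with $t\in\mathcal C$. It also gives $\operatorname{supp}\lambda_1^k\subset S_t$ and $\operatorname{supp}\lambda_2^k\subset S_{2t}$ for $1\le k\le4$.
- For $k=1,2,3$, the functional $\lambda_2^{k+1}$ annihilates $w_3^k$. Step 2 gives $y^k=|b-b(t)|$ and $\lambda_1^k=\sigma_t$.
- For $k=1,2$, the functional $\lambda_1^{k+1}=\sigma_t$ annihilates $w_7^k$ and $w_8$. Step 3 gives $z^k=|a-b(t)|+h_t$, $\lambda_2^k=\Lambda_t$ and $\theta_T(t)=-1$.
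- Since $\lambda_2^2=\Lambda_t$ annihilates $z^1$, Step 4 gives $t\in\mathcal C_\infty$.

Conversely, every such $t$ yields a solution on taking $u_3$, $u_8$ and all five pairs from (14), with the auxiliary unknowns equal to zero. Hence (16) holds, with $u_1^1$ in place of $u_1$ in (17).

To remove the diagonal, double the unknowns. Impose the constraints $u\le\psi+Mu'$ and $u'\le u$, with loads $f$ and $f+1$. The new matrix $\begin{pmatrix}0&M\\I&0\end{pmatrix}$ again has spectral radius one. For a solution with reactions $\lambda,\lambda'$, the slack $w'=u-u'\ge0$ satisfies $Aw'=\lambda'-\lambda-1$. Therefore
$$0\le\langle Aw',w'\rangle=-\langle\lambda,w'\rangle-\sum_i\int_\Omega w_i'\,dx,$$
which forces $w'=0$. It follows that the solutions are exactly the vectors $(u,u)$ with $u\in\mathcal S(f)$, and universality is preserved.

(iii) By (2), the set $\{(f,u):u\in\mathcal S(f)\}$ is closed in $\mathcal E\times V^N$, so its projection is analytic. By (16), $f_T$ is solvable exactly when $[T]\ne\emptyset$. Apply Theorem 2.1(i). ∎

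## 4. Regularization

**THEOREM 4.1** *Let $d\ge2$, and let $(M,\psi)$ be a universal pair.*

*(i) There is a compact set $\mathcal D\subset\mathcal E$ of solvable loads on which no regularization method exists.*

*(ii) There is no Borel map $\Psi:\mathcal E\to V^N$ such that $\Psi(f)\in\mathcal S(f)$ for every solvable $f$.*

*For the pair (12), all loads in $\mathcal D$ can be taken uniquely solvable up to constants. For this pair, (ii) remains true when $\Psi(f)\in\mathcal S(f)$ is required only for loads that are uniquely solvable up to constants.*

*Proof.* Let $X\subset2^{\mathbb N}$ be any Borel set. Apply Theorem 2.1(ii) to $X$ and to its complement, and prefix the elements of the two closed sets by $0$ and by $1$, respectively. This yields a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to2^{\mathbb N}$ such that $\pi(x)\in X$ exactly when $x_0=0$.

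For $\alpha\in2^{\mathbb N}$, define a tree $T_\alpha$ as follows. A sequence $p$ of length $n$ belongs to $T_\alpha$ if it has an extension $x\in F$ with $\pi(x)|n=\alpha|n$. Membership of $p$ depends on finitely many digits of $\alpha$, so $\alpha\mapsto T_\alpha$ is continuous.

The point $\pi^{-1}(\alpha)$ is a branch of $T_\alpha$. Any branch is a limit of points $x^n\in F$ with $\pi(x^n)\to\alpha$. Since $F$ is closed and $\pi$ is continuous and injective, there is no other branch.

Put $f_\alpha=f_{T_\alpha}$. By (16), $\ell$ takes a single value $\Phi(\alpha)$ on the nonempty set $\mathcal S(f_\alpha)$. For $j=0,1$, let $Y_j$ be the image under $\iota$ of the binary sequences beginning with $j$. These sets are disjoint, compact and independent of $X$, and
$$\Phi(\alpha)\in Y_1\ \text{ for }\alpha\in X,\qquad\Phi(\alpha)\in Y_0\ \text{ for }\alpha\notin X.\tag{18}$$

(i) Take $X$ countable and dense, and let $\mathcal D=\{f_\alpha:\alpha\in2^{\mathbb N}\}$. This set is compact. By (18), $\Phi$ has no point of continuity.

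Suppose that $(R_n,\delta_n)$ is a regularization method on $\mathcal D$. By uniform continuity, there are integers $k_n$ such that $\operatorname{dist}(f_\alpha,f_{\alpha'})\le\delta_n$ whenever $\alpha|k_n=\alpha'|k_n$. Let $\alpha^{(n)}$ be $\alpha|k_n$ followed by zeros, and put
$$\Phi_n(\alpha)=\ell\big(R_nf_{\alpha^{(n)}}\big).$$
Each $\Phi_n$ is locally constant. By Definition 2.1, the sequence $R_nf_{\alpha^{(n)}}$ is bounded and its weak cluster points lie in $\mathcal S(f_\alpha)$. Hence $\Phi_n(\alpha)\to\Phi(\alpha)$ for every $\alpha$. This contradicts Theorem 2.1(iv).

(ii) If $\Psi$ existed, the set $Z=\{f\in\mathcal E:\ell(\Psi(f))\in Y_1\}$ would belong to $\boldsymbol\Sigma^0_\xi$ for some countable ordinal $\xi$. By (18), every Borel set $X$ would be a continuous preimage of $Z$, and so would belong to $\boldsymbol\Sigma^0_\xi$. This contradicts Theorem 2.1(iii).

Both arguments use only trees with exactly one branch. The last assertions therefore follow from Theorem 3.2(i). ∎

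**REMARK 4.1** For the pair (12), the proof shows that the single number (17) cannot be recovered. Its test function is smooth and has mean zero. Thus it does not help to ask only for convergence in distributions, or for convergence modulo constants.

**REMARK 4.2** A common point of the constraint sets does not help either, if affinity and order preservation are dropped. With the pair (12) and $L=\max|b|$, consider on $V^8\times\mathbb R$ the operator $(u,r)\mapsto(Au,0)$, the load $(f,1)$ and the sets
$$\tilde{\mathcal K}(u,r)=\{v:v\le\max(\psi+Mu,-L)\}\times\big(-\infty,\ |r|+\|(\psi+Mu+L)^-\|_{L^2}\big].$$
All of them contain $(-L,\dots,-L,0)$. They satisfy the first inclusion in (3) along weakly convergent sequences, and the second along strongly convergent sequences.

In any solution, $r$ must equal its upper bound. Hence the solutions are the pairs with $r\ge0$, $u\in\mathcal S(f)$ and $\psi+Mu\ge-L$. These include the vectors (14) with $u_4=\dots=u_7=0$. So (16), and with it the proof of Theorem 4.1(i), remains valid. Thus recovery sequences along *weakly* convergent sequences cannot be dispensed with in the framework of Giannessi and Khan, whatever method is used.

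We finally show that the examples need each of the assumptions $r(M)\ge1$, non-coerciveness and $d\ge2$. The proofs combine standard arguments; the change of variables in (i) is also used by Wachsmuth (2020). Let $J:V\to V^*$ be the Riesz map.

**THEOREM 4.2** *Let $M$ be nonnegative and $\psi\in V^N$. Let $f,f_n\in(V^*)^N$ satisfy $\|f_n-f\|\le\delta_n$, where $0<\delta_n\to0$. In each case below, assume that the exact problem is solvable.*

*(i) Let $r(M)<1$, $0<\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$. Then (1), with $A+\epsilon_nJ$ and $f_n$ in place of $A$ and $f$, has a unique solution $u_n$. The sequence $u_n$ converges strongly to an element of $\mathcal S(f)$.*

*(ii) Let $A$ be replaced by $A_\kappa=A+\kappa$, with $\kappa>0$. Then there are approximations, depending only on $f_n$ and $\delta_n$, that converge strongly to a solution.*

*(iii) Let $d=1$. Then there are bounded approximations, depending only on $f_n$ and $\delta_n$, whose weak cluster points belong to $\mathcal S(f)$.*

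*Proof.* (i) Since $I-M$ is a nonsingular M-matrix, there is a positive diagonal matrix $D$ such that $D(I-M)$ has positive definite symmetric part (Berman and Plemmons, 1979, Chapter 6). Then $Q=D(I-M)^{-1}$ has the same property.

Put $x=(M-I)u$, and multiply the reactions in (2) by $D$. The regularized problem becomes the variational inequality
$$x\ge-\psi,\qquad\langle Q(A+\epsilon_nJ)x+Df_n,\,v-x\rangle\ge0,\quad\forall v\ge-\psi,$$
and the exact problem transforms in the same way. Here $QA$ is monotone and $QJ$ is strongly monotone, so there is a unique regularized solution $x_n$.

The exact solutions form a nonempty closed convex set $\Sigma$. Adding the exact and regularized inequalities gives
$$\langle QJx_n,x_n-x\rangle\le\|D\|\,\frac{\delta_n}{\epsilon_n}\,\|x_n-x\|,\qquad\forall x\in\Sigma.$$
Thus $x_n$ is bounded, and by Minty's lemma its weak cluster points lie in $\Sigma$. Let $x^*\in\Sigma$ satisfy $\langle QJx^*,x-x^*\rangle\ge0$ for all $x\in\Sigma$. Then $\limsup\langle QJ(x_n-x^*),x_n-x^*\rangle\le0$, and so $x_n\to x^*$.

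(ii) Use the norm $|x|_\kappa^2=\langle A_\kappa x,x\rangle$. Put $x=A_\kappa^{-1}f-u$ and $p_f=\psi+(M-I)A_\kappa^{-1}f$. The reaction is then $A_\kappa x$, and the slack is $x-Mx+p_f$. By solvability, the closed convex set
$$\Sigma=\{x:\ A_\kappa x\ge0,\ x\ge Mx-p_f\}$$
is nonempty. Let $x^*$ be its element of least norm, and let $x'$ be the element of least norm in $\{x:x\ge Mx^*-p_f\}$. Then $|x'|_\kappa\le|x^*|_\kappa$, and
$$A_\kappa x'\ge0,\qquad\langle A_\kappa x',\,x'-Mx^*+p_f\rangle=0.\tag{19}$$
Test the variational inequality for $x'$ with $\min(x',x^*)$. Since $A_\kappa x^*\ge0$, this gives $x'\le x^*$. Since $M$ is nonnegative, it follows that $x'\in\Sigma$, and hence $x'=x^*$. By (19), $A_\kappa^{-1}f-x^*$ solves the QVI.

Let $x_n$ minimize
$$|x|_\kappa^2+\delta_n^{-1}\|(Mx-p_{f_n}-x)^+\|_{L^2}^2$$
on the cone $\{A_\kappa x\ge0\}$. Comparison with $x^*$ bounds the minimum by $|x^*|_\kappa^2+O(\delta_n)$. Thus every weak cluster point lies in $\Sigma$, and $\limsup|x_n|_\kappa\le|x^*|_\kappa$. Consequently $x_n\to x^*$, and the vectors $A_\kappa^{-1}f_n-x_n$ are the required approximations.

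(iii) For $d=1$, the embedding $V\subset C(\bar\Omega)$ is compact. Also $|\langle\lambda_i,v\rangle|\le\langle\lambda_i,1\rangle\|v\|_\infty$ for $\lambda_i\ge0$. Hence the set
$$\{(u,\lambda):\ \lambda\ge0,\ \psi+Mu-u\ge0,\ \langle\lambda,\psi+Mu-u\rangle=0\}$$
is weakly sequentially closed. The functional $\|u\|^2+\delta_n^{-1}\|Au+\lambda-f_n\|^2$ therefore has a minimizer $(u_n,\lambda_n)$ on it. Comparison with an exact solution shows that $u_n$ is bounded and that $Au_n+\lambda_n\to f$. Weak closedness gives the assertion. ∎
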